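# Learning constant-depth circuits under smooth distributions: the trade-off between depth and smoothness

Claude

*Autonomous unpublished manuscript*

**Summary:** A distribution on $\{0,1\}^n$ is $p$-smooth if neighboring vectors have probabilities within a factor $p$ of each other. Put $\gamma=(1-p)/(1+p)$ and fix $d\ge3$. We give an algorithm that learns AND/OR circuits of depth $d$ and size $s$, to error $\varepsilon$, from random examples under every unknown $p$-smooth distribution. Its running time is
$$\exp\left(2^{O(\gamma L^{d-2})}\,\mathrm{poly}(L)\right),\qquad L=\log(ns/\varepsilon).$$
The algorithm is improper, and it works under every Santha–Vazirani source of bias $\gamma$. For polynomial size and inverse polynomial error, the time is quasi-polynomial when $\gamma=O(\log\log n/\log^{d-2}n)$. A reduction shows that this range cannot be enlarged by a factor tending to infinity, unless $m$-term DNF of $m$ variables is learnable under all distributions in time $2^{m^{o(1)}}$. The algorithm erases bits of the examples so that what remains imitates a random restriction. Its analysis uses a switching lemma that holds above the usual critical rate.

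## 1 Introduction

Sakai, Takimoto and Maruoka [20] asked when a composed class, consisting of functions $g(f_1,\ldots,f_k)$ with simple $g$ and simple $f_i$, can be learned. They introduced smooth distributions and proved that, under them, functions of a constant number of terms [4] are properly learnable in polynomial time. Without an assumption on the distribution this task is now known to be NP-hard [11].

Smoothness demands no independence, no dependency graph and no mixing property. For example, any distribution becomes smooth when independent noise is added to its bits. It is natural to ask how many layers of composition can be learned under so weak an assumption.

For depth two and constant $p$, long terms are rarely satisfied, and this gives quasi-polynomial time in the usual PAC model [27, 2]. For larger depth, Linial, Mansour and Nisan [17] obtained quasi-polynomial time under the uniform distribution, and Furst, Jackson and Smith [10] under product distributions. Recent work reaches graphical models with local samplers [9] and high-temperature models satisfying a Poincaré inequality under all pinnings [7].

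These results permit constant biases, but they need structure that smooth distributions lack. Every mixture of product distributions with bit probabilities $(1\pm\gamma)/2$ is $p$-smooth, and already two components can make the spectral gap in the Poincaré inequality $O(1/\gamma^2n)$. For arbitrary distributions, the best known time for polynomial size circuits of depth three is $2^{n-\Omega(n)}$ [8].

In this paper we prove the time bound stated in the summary (Theorem 1). As in [20], the errors on positive and on negative examples are bounded separately, however rare one of the labels is. The theorem also covers arbitrary functions of $k$ circuits of depth $d-1$, with a factor $\mathrm{poly}(k)$ in the exponent. For polynomial size and inverse polynomial error it has two consequences.

- Depth $d$ is learnable in quasi-polynomial time when $\gamma=O(\log\log n/\log^{d-2}n)$.
- For constant $p<1$, depth three is learnable in time $\exp(n^{O(1-p)})$. This is subexponential when $p$ is close enough to 1.

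We then show that the quantity $\gamma\log^{d-2}n$ governs the problem from below as well (Theorem 2). While it is at most $\log n$, the problem is at least as hard as distribution-free learning of DNF with $m=2^{\Omega(\gamma\log^{d-2}n)}$ variables and terms. The bound of Klivans and Servedio [15] for that problem is $2^{\tilde O(m^{1/3})}$. If it requires time $2^{m^{\Omega(1)}}$, then both the doubly exponential dependence and the quasi-polynomial range above are optimal up to constants. We prove no unconditional lower bound.

Our distributions need not resemble the uniform one, even to the target. Once $\gamma\gg1/\log^{d-1}n$, a circuit of depth $d$ can tell two of them apart almost surely (Lemma 8). We therefore build features adapted to the distribution, in place of low-degree polynomials in the input.

Several ingredients come from earlier work. Lemma 1 uses the potential argument of Trevisan, Tulsiani and Vadhan [25]. Lemma 2 uses an encoding in the style of Razborov (see [24]). Its closest predecessor is a first moment bound for mild restrictions by Lovett, Wu and Zhang [18]. Trevisan and Xue [26] observed that a constant-depth circuit can recognize the failure of the switching lemma. Servedio and Tan [23] exempt the top gate from switching and treat it as a threshold, as we do. Sandwiching polynomials are used for learning in [16].

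## 2 Preliminaries

Let $\Sigma=\{0,1\}$, and let $\log$ have base 2. Circuits have AND and OR gates of unbounded fan-in and take literals as inputs. The size is the number of gates. A literal has level 0, a gate has level one more than the largest level of its inputs, and the depth is the largest level. A term is a conjunction of literals on distinct variables, and the empty term is TRUE. A $w$-DNF is a disjunction of terms of at most $w$ literals, and a $w$-CNF is the negation of a $w$-DNF.

**Definition 1** *The class $\mathcal C(h,k,s)$ consists of the functions $g(c_1(v),\ldots,c_m(v))$ on $\Sigma^n$, where $g$ is a $k$-DNF or a $k$-CNF, and the $c_j$ are literals or gates of one circuit of depth at most $h$ and size at most $s$.*

A circuit of depth $d$ and size $s$ lies in $\mathcal C(d-1,1,s)$. Every function of $k$ circuits of depth $h$ and total size $s$ lies in $\mathcal C(h,k,s)$. Throughout, $h\ge2$ is a constant on which all implicit constants may depend.

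**Definition 2** *Let $0<p\le1$ and $0\le\gamma<1$. A distribution $D$ on $\Sigma^n$ is $p$-smooth if $D(v)\ge pD(v')$ whenever $v$ and $v'$ differ in one position. It is a $\gamma$-source [21] if*
$$\Pr[v_i=\beta\mid v_1,\ldots,v_{i-1}]\ge(1-\gamma)/2$$
*for every $i$, every $\beta\in\Sigma$ and every prefix.*

A $p$-smooth distribution is a $\gamma$-source for $\gamma=(1-p)/(1+p)$. To see this, pair the extensions of a prefix that differ only in position $i$.

Let $f$ be a nonconstant target. The oracles POS() and NEG() draw from $D^+$ and $D^-$, which are $D$ conditioned on $f=1$ and on $f=0$.

**Definition 3** *A hypothesis $H$ $\varepsilon$-approximates $f$ if $D^+(H=0)<\varepsilon$ and $D^-(H=1)<\varepsilon$. An algorithm learns a class under a family of distributions if, for every nonconstant $f$ in the class and every $D$ in the family, it outputs such an $H$ with probability at least $1-\delta$.*

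The algorithm receives the two oracles and the numerical parameters, where $0<\varepsilon,\delta\le1/2$. The hypothesis may be any program that can be evaluated within the time bound of the algorithm.

A restriction is an element of $\{0,1,*\}^n$. A restriction or vector *extends* $\rho$ if it agrees with $\rho$ outside the stars of $\rho$. Under $\mathcal R_q$, each position is independently a star with probability $q$ and otherwise a uniform bit. We write $dt(f)$ for decision tree depth. We write $sens(f,v)$ for the number of positions whose flip changes $f(v)$, and $sens(f)$ for its maximum over $v$.

The *canonical tree* of an ordered DNF under $\rho$ takes the first term not yet falsified and queries its unset variables. It outputs 1 if that term is satisfied and otherwise repeats, outputting 0 when no term is left.

We use three known results.

**Proposition 1** ([13], in the form of [24, Lemma 1]) *For a $w$-DNF and $q<1/9$, the canonical tree under $\rho\sim\mathcal R_q$ has depth at least $j$ with probability at most $(9qw)^j$.*

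**Proposition 2** *Every Boolean function satisfies $dt(f)\le2\,sens(f)^8$.*

This combines Huang's bound $\deg f\le sens(f)^2$ [14] with the bound $dt(f)\le2(\deg f)^4$ of Nisan and Smolensky (see [6]).

**Proposition 3** (Braverman [5], with the duality of Bazzi [3]) *For every circuit $C$ of constant depth and size $S\ge2$, and every $0<\xi<1/2$, there are real polynomials $Q^-\le C\le Q^+$ of degree $(\log(S/\xi))^{O(1)}$ such that $Q^+-Q^-$ has mean at most $\xi$ under the uniform distribution.*

## 3 Learning algorithm

Fix a target $f\in\mathcal C(h,k,s)$ and a $\gamma$-source $D$. The algorithm first learns a randomized map that replaces some bits of an example by stars. Low-degree polynomials will be unable to distinguish its output from a random restriction.

No bit is ever altered, so the example always extends the restriction. For most restrictions, a few more bits of a positive example certify its label. We show that a constant-depth circuit recognizes such certificates and never accepts a false one. Proposition 3 then turns the circuit into a linear form, and a form that is about as good can be found by linear programming.

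### 3.1 Parameters

Put $L=\log(ns/\varepsilon)$ and $K=\gamma L^{h-1}$. Let $w$ be the least power of two with $w\ge L+7$, so that $w=\Theta(L)$. Put $w_0=1$ and $w_j=w$ for $j\ge1$. Define
$$q_j=\frac1{32w_{j-1}}\quad(1\le j\le h-1),\qquad \eta_0=q_1\cdots q_{h-1}=\frac1{32^{h-1}w^{h-2}}.$$

Suppose that $\gamma>\eta_0/2$. Then $K=\Omega(L)$, and hence $n\le2^{O(K)}$. In this case we draw $O((2^n+\log(1/\delta))/\varepsilon)$ positive examples and output their set. The standard bound for consistent hypotheses gives correctness, and the time is within the bound of Theorem 1.

From now on assume $\gamma\le\eta_0/2$. Let $q_h$ be the least power of two that is at least $\max\{\gamma/\eta_0,1/w\}$. Then $q_h\le1/2$ and $q_hw=O(1+K)$. Put
$$\eta=\eta_0q_h,\qquad A=\left(\frac{1+q_h}{1-q_h}\right)^w,\qquad t=\lceil72w^2A\rceil,\qquad\Delta=2t^8,\qquad\Lambda=k\Delta.$$
We have $\eta\ge\gamma$ and $A\le e^{3q_hw}$, so
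$$\Lambda\le kL^{16}\,2^{O(1+K)}.\tag{1}$$

Restrictions will be encoded by bits. Define integers $b_j$ by $2^{-b_j}=q_1\cdots q_j$, with $b_0=0$, and put $b=b_h$. A *code* $z$ consists of blocks $z^1,\ldots,z^n$, each with one value bit and $b$ mask bits. The restriction $\rho_j(z)$ has a star at $i$ if the first $b_j$ mask bits of $z^i$ are all 1. Otherwise it has the value bit of $z^i$ there.

For uniform $z$, conditioned on $\rho_{j-1}(z)$, the restriction $\rho_j(z)$ is obtained by applying $\mathcal R_{q_j}$ to the remaining stars. In particular $\rho_h(z)\sim\mathcal R_\eta$.

For a set $S$ of bit positions, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. An integer $\ell$ and a power of two $\tau<1$ will be fixed in Section 3.5. Let $N$ be the number of sets $S$ with $|S|\le\ell$.

### 3.2 Erasing the bias

An *eraser* is a family of functions $a_{i,\beta}(z^1,\ldots,z^{i-1})\in[0,1]$, for $1\le i\le n$ and $\beta\in\Sigma$. It converts a vector $v$ into a code one block at a time. At step $i$ it sets $u_i=v_i$ with probability $a_{i,v_i}$, and $u_i=*$ otherwise. It then draws $z^i$ uniformly from the blocks that give $\rho_h(z)_i=u_i$. Thus $v$ always extends $\rho_h(z)$.

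The eraser is *balanced* if, for $v\sim D$, we have $|\mathbf E\chi_S(z)|\le4\tau$ whenever $1\le|S|\le\ell$.

**Lemma 1** *There is a procedure* BALANCE *that draws examples from a distribution $D'$ and outputs an eraser in time $\mathrm{poly}(n,N,1/\tau,\log(1/\delta))$. If $D'$ is within total variation distance $\tau/16$ of $D$, the eraser is balanced with probability at least $1-\delta/3$.*

**Proof:** We treat $i=1,\ldots,n$ in order, and the two values of $\beta$ separately. Suppose the functions for the earlier blocks are fixed. For a candidate $a$ for $a_{i,\beta}$, and a possibly empty set $S$ of at most $\ell$ positions in the earlier blocks, define
$$\nu_S(a)=\mathbf E\left[\chi_S(z)\left(\mathbf 1[v_i=\beta]\,a-\frac{1-\eta}2\right)\right],\qquad v\sim D.$$
Start with $a=1$. Estimate every $\nu_S(a)$ from fresh examples. If some estimate $\hat\nu_S$ exceeds $3\tau/4$ in absolute value, replace $a$ by
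$$a-\frac\tau2\,\mathrm{sign}(\hat\nu_S)\,\chi_S,$$
truncated to $[0,1]$, and repeat. Stop when there is no such $S$, or after $4/\tau^2$ updates.

Each $a_{i,\beta}$ is stored as its list of updates. It reads only blocks that have already been produced, so running the eraser involves no recursion. This gives the time bound.

Using $D'$ in place of $D$ changes each expectation by at most $\tau/8$. By Hoeffding's inequality, polynomially many examples make all estimates accurate to within $\tau/4$ with probability $1-\delta/3$. Assume that they are.

Let $\pi=\Pr[v_i=\beta\mid z^1,\ldots,z^{i-1}]$. The earlier blocks depend only on $v_1,\ldots,v_{i-1}$ and independent coins, so $\pi\ge(1-\gamma)/2\ge(1-\eta)/2$. Hence $a^*=(1-\eta)/(2\pi)$ takes values in $[0,1]$, and
$$\nu_S(a)=\mathbf E[\chi_S\,\pi\,(a-a^*)].$$
The potential $\mathbf E[\pi(a-a^*)^2]$ lies in $[0,1]$, and truncation does not increase it. At an update, $|\nu_S(a)|>\tau/2$ and the estimate has the correct sign. The potential therefore falls by at least $\tau|\nu_S(a)|-\tau^2/4>\tau^2/4$. So fewer than $4/\tau^2$ updates occur, and at the end $|\nu_S(a)|\le\tau$ for all $S$.

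Now take $1\le|S|\le\ell$. Let $i$ be the last block that $S$ meets, and write $S=S'\cup S''$, where $S''$ is the part in block $i$. Put $\theta_0=\theta_1=(1-\eta)/2$ and $\theta_*=\eta$. Let $\mu_u\in[-1,1]$ be the mean of $\chi_{S''}$ over the blocks encoding $u$. A uniform block encodes $u$ with probability $\theta_u$, so $\sum_u\theta_u\mu_u=0$. Consequently
$$\mathbf E\chi_S=\sum_{u\in\{0,1,*\}}\mu_u\,\mathbf E\big[\chi_{S'}(\mathbf 1[u_i=u]-\theta_u)\big].$$
The expectations for $u=0$ and $u=1$ are at most $\tau$ in absolute value. The one for $u=*$ is minus their sum. Thus $|\mathbf E\chi_S|\le4\tau$. □

### 3.3 Switching above the critical rate

The last rate $q_h$ can be much larger than $1/w$, where Proposition 1 gives no information. The next lemma covers this range.

Let $F$ be an ordered $w$-DNF. A restriction *satisfies* a term if it sets all literals of the term to true. It is *quiet* if it satisfies no term of $F$. A position $i$ is *critical* for a quiet restriction $\sigma$ if $\sigma_i\ne*$ and the restriction $\sigma^i$, obtained by flipping $\sigma_i$, satisfies a term. Let $crit(\sigma)$ be the number of critical positions, or 0 if $\sigma$ is not quiet. Define
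$$M_F(\rho)=\max\{crit(\sigma)\mid\sigma\text{ extends }\rho\}.$$

**Lemma 2** *Let $0<q<1$ and $A_q=((1+q)/(1-q))^w$. For positive integers $r$ and $t\ge72wrA_q$,*
$$\Pr_{\rho\sim\mathcal R_q}[M_F(\rho)\ge t]\le2^{1-r}.$$
*Moreover, $M_F(\rho)<t$ implies $dt(F|_\rho)\le2t^8$.*

**Proof:** We begin with a moment bound of a known kind (compare [12]). Let $F'$ be any $w$-DNF and let $v$ be uniform. Star each position of $v$ independently with probability $1/(36w)$. Let $X$ be the number of starred positions that are sensitive for $F'$ at $v$. Since $X$ is at most the decision tree depth of the restricted function, Proposition 1 gives $\Pr[X\ge j]\le4^{-j}$. Therefore
$$(36w)^{-r}\,\mathbf E\binom{sens(F',v)}r=\mathbf E\binom Xr\le\mathbf E\,2^X\le2.$$
For $\sigma\sim\mathcal R_q$, condition on the set of stars, and let $F'$ consist of the terms of $F$ that avoid it. The other bits are uniform, and $crit(\sigma)\le sens(F',\sigma)$. Hence
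$$\mathbf E\binom{crit(\sigma)}r\le2(36w)^r.\tag{2}$$

Next we pass to the worst extension. For each $\rho$, fix an extension $\bar\sigma$ attaining $M_F(\rho)$. Let $I$ be a set of $r$ critical positions of $\bar\sigma$. For $i\in I$, let $T_i$ be the first term satisfied by $\bar\sigma^i$. This term involves position $i$, because $\bar\sigma$ is quiet. Let $V$ be the set of positions occurring in the terms $T_i$, so that $|V|\le rw$. Let $\sigma$ be $\rho$ extended by the values of $\bar\sigma$ on $V$.

The restriction $\sigma$ is quiet, and $\sigma^i$ satisfies $T_i$ for each $i\in I$. Any term satisfied by $\sigma^i$ is also satisfied by $\bar\sigma^i$. So $I$ consists of critical positions of $\sigma$, and $T_i$ is the first term satisfied by $\sigma^i$. In particular, the pair $(\sigma,I)$ determines $V$.

We recover $\rho$ from $\sigma$ by starring some subset $B\subseteq V$, and
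$$\Pr[\rho]=\Pr[\sigma]\left(\frac{2q}{1-q}\right)^{|B|}.$$
The map $(\rho,I)\mapsto(\sigma,I,B)$ is injective. The sum of the last factor over all $B\subseteq V$ is at most $A_q^r$. With (2), this gives
$$\mathbf E\binom{M_F(\rho)}r\le A_q^r\,\mathbf E\binom{crit(\sigma)}r\le2(36wA_q)^r.$$
The probability bound follows from Markov's inequality and $\binom tr\ge(t/r)^r$.

Finally, a zero of $F|_\rho$ is a quiet extension of $\rho$, so its sensitivity is at most $M_F(\rho)$. At a point where $F|_\rho=1$, the sensitivity is at most $w\le t$. Proposition 2 gives the last assertion. □

### 3.4 Recognizing certificates

The predicates in this subsection depend on the target and are used only in the analysis. Assume for now that $g$ is a $k$-DNF. We write $\rho_j$ for $\rho_j(z)$.

For a term $T$, let $\rho T$ be obtained from $\rho$ by setting the starred variables of $T$ as $T$ requires. For a gate or literal $c$, let $Test(c,\rho,\beta)$ mean that $c(v)=\beta$ for every vector $v$ that extends $\rho$ and has at most $\Delta$ ones on the stars of $\rho$. Every leaf of a reduced tree of depth at most $\Delta$ is reached by such a vector. Hence
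$$dt(c|_\rho)\le\Delta\quad\Longrightarrow\quad\big(Test(c,\rho,\beta)\iff c|_\rho\equiv\beta\big).\tag{3}$$

Let $c$ be a gate of level $j$. Put $\beta_c=1$ for an OR gate and $\beta_c=0$ for an AND gate. Define a DNF $F_c$, depending on $z$, with its terms in a fixed order. A term $T$ belongs to $F_c$ when both of the following hold.

- $T$ has at most $w_{j-1}$ literals, all on stars of $\rho_{j-1}$.
- $Test(c',\rho_{j-1}T,\beta_c)$ holds for some input $c'$ of $c$.

If $j<h$, the gate $c$ *fails* when the canonical tree of $F_c$ under $\rho_j$ has depth greater than $w$. If $j=h$, it fails when $M_{F_c}(\rho_h)\ge t$. Let $Bad(z)$ indicate that some gate fails.

Let $\mathcal T$ be the set of terms with at most $\Lambda$ literals. For $T\in\mathcal T$, let $Cert_T(z)$ indicate that $Bad(z)=0$ and that some term of $g$ has the following property: for each requirement $c_i=\beta$ in that term, $Test(c_i,\rho_hT,\beta)$ holds.

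**Lemma 3** *For uniform $z$, $\Pr[Bad(z)=1]\le\varepsilon/64$. For every $z$ and every $v$ extending $\rho_h(z)$:*

*(a) if $f(v)=0$, then $\sum_{T\in\mathcal T}T(v)\,Cert_T(z)=0$;*

*(b) if $f(v)=1$, then $Bad(z)+\sum_{T\in\mathcal T}T(v)\,Cert_T(z)\ge1$.*

**Proof:** For a gate $c$ of level $j$, conditioning on $\rho_{j-1}$ fixes the $w_{j-1}$-DNF $F_c$. The gate then fails with probability at most $2^{1-w}$. This follows from Proposition 1 if $j<h$, and from Lemma 2 with $r=w$ if $j=h$. A union bound gives $2s2^{-w}\le\varepsilon/64$.

Both (a) and (b) are immediate if $Bad(z)=1$, so suppose that no gate fails. We claim that a gate $c$ of level $j$ has $dt(c|_{\rho_j})\le w$ if $j<h$, and $dt(c|_{\rho_h})\le\Delta$ if $j=h$.

By induction, each input of $c$ has a tree of depth at most $w_{j-1}$ under $\rho_{j-1}$. By (3), each term of $F_c$ forces an input to $\beta_c$. Conversely, every path to a $\beta_c$-leaf in one of these trees is a term of $F_c$. Thus $F_c=1$ exactly where $c|_{\rho_{j-1}}=\beta_c$. Since $c$ does not fail, the claim follows, using the last part of Lemma 2 when $j=h$.

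Hence all tests in $Cert_T$ are exact. If $T(v)=Cert_T(z)=1$, then $v$ extends $\rho_hT$, on which a term of $g$ is identically true. This proves (a).

If $f(v)=1$, choose a term of $g$ that is true at $v$. It involves at most $k$ of the $c_i$, each with a tree of depth at most $\Delta$ under $\rho_h$. Let $T$ be the conjunction of the paths that $v$ follows in these trees. Then $T\in\mathcal T$ and $T(v)=Cert_T(z)=1$. This proves (b). □

**Lemma 4** *The predicates $Bad$ and $Cert_T$ have circuits of constant depth and size $2^{\mathrm{poly}(\Lambda)}$ in the bits of $z$.*

**Proof:** Call a predicate with such a circuit *shallow*. Shallowness survives a constant number of rounds of Boolean operations and of quantification over sets of size $2^{\mathrm{poly}(\Lambda)}$. Since $\log n,\log s\le\Lambda$, we may quantify over lists of $\mathrm{poly}(\Lambda)$ positions, bits and gates.

The predicate "$\rho_j(z)_i=u$" is shallow. The predicate $Test(c,\rho_jT,\beta)$ quantifies over the vectors with at most $\Delta$ ones, uses each to fill the stars, and evaluates $c$. So it is shallow, and so is membership of a given term in $F_c$.

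The canonical tree of $F_c$ under $\rho_j$ has depth greater than $w$ exactly when there are terms $T_1,\ldots,T_m$, with $m\le w+1$, and an assignment to their variables, with two properties.

- Each $T_i$ is the first term of $F_c$ that is not falsified once the stars of $\rho_j$ in $T_1,\ldots,T_{i-1}$ receive their assigned values.
- The terms together contain more than $w$ stars of $\rho_j$.

All $m$ conditions are checked in parallel, so this predicate is shallow.

By the passage from $\bar\sigma$ to $\sigma$ in Lemma 2, $M_{F_c}(\rho_h)\ge t$ holds exactly when some extension of $\rho_h$ by at most $tw$ values is quiet and has $t$ critical positions. Quantifying over these values and positions shows that this is shallow.

Finally, $Bad$ quantifies over the gates, and $Cert_T$ over the terms of $g$. □

### 3.5 The algorithm

Put $J=|\mathcal T|$ and $\xi=\varepsilon/(320J)$. Let $\ell=\mathrm{poly}(\Lambda)$ bound the degree in Proposition 3, at error $\xi$, for all circuits of Lemma 4. This bound depends only on the numerical parameters. Let $\tau$ be the largest power of two with $\tau\le\xi/(8N)$. Then
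$$J,\ N,\ 1/\tau\ \le\ 2^{\mathrm{poly}(\Lambda)}.\tag{4}$$

An eraser defines the features
$$\phi_{T,S}(v)=T(v)\,\mathbf E[\chi_S(z)\mid v]\qquad(T\in\mathcal T,\ |S|\le\ell).$$
A *seed* is a choice of all the coins of the eraser. Given $m_1$ independent seeds, let $\tilde\phi_{T,S}$ be the same expression with the expectation replaced by the average over these seeds.

A *form* is a linear combination of features with coefficients in $[-5,5]$. Its loss is
$$loss(G)=\mathbf E_{D^+}\max\{0,1-G\}+\mathbf E_{D^-}\max\{0,G\}.$$

The algorithm cannot sample $D$ directly, because $D(f=1)$ is unknown. It therefore tries all values on a grid. The sample sizes $m_1$ and $m_2$ are fixed in Section 4.

```
Algorithm ERASE-AND-FIT:
begin
  for each α in {0, τ/16, 2τ/16, ..., 1} do
    begin
      run BALANCE on the mixture αD⁺ + (1−α)D⁻;
      draw m₁ seeds and define the features φ̃ of this eraser
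    end;
  draw m₂ fresh examples from each of POS() and NEG();
  for each α do
    find, by linear programming, a form in the features φ̃ for α
    with least empirical loss;
  let G be the form with least empirical loss among these;
  output H, where H(v) = 1 if and only if G(v) > 1/2
end.
```

Figure 1: Algorithm ERASE-AND-FIT

## 4 Correctness

We show that a good form exists, that the algorithm finds one, and that it does so in the stated time.

**Lemma 5** *If the eraser is balanced, some form in the features $\phi_{T,S}$ has loss at most $\varepsilon/16$.*

**Proof:** First let $g$ be a $k$-DNF. By Lemma 4 and Proposition 3, choose polynomials $Q_0^\pm$ sandwiching $Bad$ and $Q_T^\pm$ sandwiching $Cert_T$, with degree at most $\ell$ and error $\xi$.

Each of these polynomials has mean absolute value at most $1+\xi\le2$ under the uniform distribution. So its coefficients in the basis $\chi_S$ are at most 2 in absolute value. Its mean under the output of the eraser therefore differs from its uniform mean by at most $8N\tau\le\xi$.

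Define the nonnegative function
$$Y=Q_0^++\sum_{T\in\mathcal T}(Q_T^+-Q_T^-).$$
When $v\sim D$ and $z$ is the output of the eraser, Lemma 3 gives
$$\mathbf EY(z)\le\varepsilon/64+2\xi+3J\xi\le\varepsilon/32.$$

Consider
$$G^+(v)=\mathbf E\Big[Q_0^+(z)+\sum_TT(v)Q_T^+(z)\ \Big|\ v\Big],\qquad G^-(v)=\mathbf E\Big[\sum_TT(v)Q_T^-(z)\ \Big|\ v\Big].$$
Both are forms with coefficients in $[-4,4]$, and $G^+(v)-G^-(v)\le\mathbf E[Y\mid v]$.

Since $v$ always extends $\rho_h(z)$, Lemma 3 shows that $G^+\ge1$ on every positive vector and $G^-\le0$ on every negative vector. It follows that $G^+\le\mathbf E[Y\mid v]$ on negative vectors, and $1-G^-\le\mathbf E[Y\mid v]$ on positive vectors. Therefore
$$loss(G^+)\le\frac{\mathbf EY}{D(f=0)},\qquad loss(G^-)\le\frac{\mathbf EY}{D(f=1)}.$$
One of the denominators is at least $1/2$, which proves the claim.

If $g$ is a $k$-CNF, apply this argument to $\neg f$ and replace the resulting form $G$ by $1-G$. The constant 1 is the feature $\phi_{\mathrm{TRUE},\emptyset}$, so the coefficients remain in $[-5,5]$. □

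**Lemma 6** *For suitable $m_1,m_2\le\mathrm{poly}(n,J,N,1/\varepsilon,\log(1/\tau\delta))$, the output $H$ $\varepsilon$-approximates $f$ with probability at least $1-\delta$.*

**Proof:** Some grid point $\alpha$ is within $\tau/16$ of $D(f=1)$. Its mixture is within total variation distance $\tau/16$ of $D$. By Lemma 1, its eraser is balanced with probability at least $1-\delta/3$.

For this eraser, apply Hoeffding's inequality with a union bound over all $v$ and $S$. A polynomial $m_1$ gives
$$|\tilde\phi_{T,S}(v)-\phi_{T,S}(v)|\le\frac{\varepsilon}{100JN}\quad\text{for all }T,S,v$$
with probability at least $1-\delta/3$. Replacing $\phi$ by $\tilde\phi$ then changes the form of Lemma 5 by at most $\varepsilon/20$ at each point. So one of the forms available to the algorithm has loss at most $\varepsilon/16+\varepsilon/10$.

The loss of a form on one example is at most $5JN+1$. It is $JN$-Lipschitz in the coefficient vector, in the maximum norm. Apply Hoeffding's inequality to a grid of mesh $\varepsilon/(100JN)$ in $[-5,5]^{JN}$, for every $\alpha$. With a polynomial $m_2$, all empirical losses are within $\varepsilon/10$ of the true losses with probability at least $1-\delta/3$.

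When all three events occur, the selected form satisfies
$$loss(G)\le\varepsilon/16+3\varepsilon/10<\varepsilon/2.$$
A misclassified example contributes at least $1/2$ to the loss. Hence both errors of $H$ are less than $\varepsilon$. □

**Lemma 7** *The algorithm and its hypothesis run in time $2^{\mathrm{poly}(\Lambda)}\,\mathrm{poly}(\log(1/\delta))$.*

**Proof:** There are $16/\tau+1$ grid points. Each needs one call of BALANCE and one linear program of size polynomial in $J$, $N$, $m_1$ and $m_2$. Evaluating the features takes $m_1$ runs of an eraser. The bound follows from (4) and Lemmas 1 and 6. □

Lemmas 6 and 7, inequality (1), and the case $\gamma>\eta_0/2$ from Section 3.1 give the main result.

**Theorem 1** *For every $h\ge2$ there is a constant $C$ such that $\mathcal C(h,k,s)$ is improperly learnable from* POS() *and* NEG() *under all $\gamma$-sources in time*
$$\exp\left(C\,(kL)^C\,2^{C\gamma L^{h-1}}\right)\cdot\mathrm{poly}(\log(1/\delta)),\qquad L=\log(ns/\varepsilon).$$
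*In particular this holds under all $p$-smooth distributions, with $\gamma=(1-p)/(1+p)$. Circuits of depth $d\ge3$ and size $s$ are covered by $h=d-1$ and $k=1$.*

## 5 A converse

We now hide an arbitrary distribution in the biases of a smooth one. The biases are read by formulas of the type that O'Donnell and Wimmer [19] and Amano [1] used to approximate majority. We need one of the two errors to be very small, so we give the construction.

**Lemma 8** *Let $h\ge2$ and $W\ge1$ be integers and let $0<\gamma<1$. Put $\kappa=\min\{\gamma W^{h-1},W\}$ and $B=e^{\kappa/2}$. There is an alternating formula $E$ of depth $h$, with an AND gate on top and at most $e^{6hW}$ leaves, that behaves as follows on independent input bits.*

- *If each bit is 1 with probability $(1+\gamma)/2$, then $E$ accepts with probability at least $1-2/B$.*
- *If each bit is 1 with probability $(1-\gamma)/2$, then $E$ accepts with probability at most $e^{-B}$.*

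**Proof:** Put $\kappa_j=\min\{\gamma W^j,W\}$. For $1\le j\le h-1$ we construct a formula $E_j$ of depth $j$ and a number $0<\lambda_j\le4W$ with $\lambda_j+\kappa_j\ge\ln2$. The formula will accept with probability at least $e^{-\lambda_j}$ under one of the two input laws, and at most $e^{-\lambda_j-\kappa_j}$ under the other.

Let $E_1$ be the AND of $W$ variables, and let $\lambda_1=W\ln(2/(1+\gamma))$. The requirements follow from $(1-\gamma)/(1+\gamma)\le e^{-\gamma}$ and $\ln(1+\gamma)\le\gamma$.

Given $E_j$, let $E_{j+1}$ be the AND of the negations of $N_j=\lceil We^{\lambda_j+\kappa_j}\rceil$ copies of $E_j$ on disjoint variables. Write $\psi(x)=-\ln(1-x)$, and put
$$\lambda_{j+1}=N_j\,\psi(e^{-\lambda_j-\kappa_j}).$$
Since $x\le\psi(x)\le2x$ for $0\le x\le1/2$, we have $W\le\lambda_{j+1}\le4W$. Under one law, $E_{j+1}$ accepts with probability at least $e^{-\lambda_{j+1}}$. Since $\psi(x)/x$ is increasing, under the other law it accepts with probability at most
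$$\exp(-\lambda_{j+1}e^{\kappa_j})\le\exp(-\lambda_{j+1}-W\kappa_j)\le\exp(-\lambda_{j+1}-\kappa_{j+1}).$$

Finally, let $E$ be the AND of the negations of $\lceil e^{\lambda_{h-1}+\kappa/2}\rceil$ disjoint copies of $E_{h-1}$. Under one law it accepts with probability at most $e^{-B}$. Under the other, a union bound shows that it rejects with probability at most $2/B$. If necessary, negate all variables to exchange the two laws.

Pushing negations to the leaves gives an alternating formula. Every fan-in is at most $2We^{5W}\le e^{6W}$. □

**Theorem 2** *For every $d\ge3$ there is $c_0>0$ with the following property. Let $0<\gamma<1$ and $p=(1-\gamma)/(1+\gamma)$, and suppose that*
$$m=\left\lfloor2^{\,c_0\min\{\gamma\log^{d-2}n,\ \log n\}}\right\rfloor\ge100.$$
*Suppose that circuits of depth $d$ and size $n$ on $n$ variables are learnable under all $p$-smooth distributions in time $T_0$, with $\varepsilon=\delta=1/10$. Then $m$-term DNF of $m$ variables is improperly PAC learnable under all distributions in time $\mathrm{poly}(T_0,n,1/\varepsilon,\log(1/\delta))$.*

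**Proof:** If $T_0>2^m$, memorizing examples suffices. So assume $T_0\le2^m$.

Round $\gamma$ down to a power of two. Put $h=d-1$ and $W=\lfloor(\ln n)/(20h)\rfloor$. If $c_0$ is small enough, then $m\ge100$ implies $W\ge1$ and $m\le e^{\kappa/4}$, with $\kappa$ as in Lemma 8. Thus $B\ge m^2$. Let $E$ be the formula of that lemma, and put $P=e^{6hW}$.

Let $g$ be an unknown $m$-term DNF and let $y\in\Sigma^m$ have an arbitrary distribution. Form $v\in\Sigma^n$ from $m$ blocks, each as long as the input of $E$, followed by uniform padding bits. Each bit of block $i$ independently equals $y_i$ with probability $(1+\gamma)/2$. The distribution $D$ of $v$ is a mixture of $p$-smooth product distributions, so it is $p$-smooth.

Let $E_i^1$ be $E$ applied to block $i$, and let $E_i^0$ be $E$ applied to the complement of that block. Put
$$V=\bigwedge_{i=1}^m(E_i^0\vee E_i^1).$$
Obtain $f$ from $g$ by replacing each literal "$y_i=\beta$" by $E_i^\beta$, and adding $V$ as a conjunct to each term.

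By distributivity, $E_i^0\vee E_i^1$ is an AND of at most $P^2$ OR gates of level $h-1$. Each term therefore becomes one AND gate of level $h$. So $f$ has depth $d$ and size at most $4mP^2\le n$. The blocks use at most $mP\le n$ variables.

Except with probability $me^{-B}$, all the formulas $E_i^{1-y_i}$ reject. In that case
$$f(v)=g(y)\wedge V(v).\tag{5}$$
The right side can be computed from a labeled example $(y,g(y))$. Moreover,
$$\Pr[f(v)\ne g(y)]\le2m/B+me^{-B}<0.03.$$

We now build a weak learner for $g$. If one label has probability at most $1/3$, a constant hypothesis has error at most $1/3$. Otherwise, generate $100T_0$ vectors $v$ and label them by (5). With probability at least $0.98$, all these labels are correct and each label occurs at least $T_0$ times. Here we use $T_0\le2^m$ and $B\ge m^2$.

Use these examples to simulate POS() and NEG() for the assumed algorithm, stopping it after time $T_0$. With probability at least $0.88$ it returns a hypothesis $H$ with error below $0.1$ under $D$. The randomized rule $y\mapsto H(v)$ then has error below $0.13$. Draw the noise and padding once and fix them. By Markov's inequality, the resulting deterministic rule has error at most $1/3$ with probability at least $0.6$.

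Choose at random among this rule and the two constants. Under every distribution, the result has error at most $1/3$ with probability at least $1/6$. Boosting the confidence and the accuracy [22] completes the proof. □

**Corollary 1** *Fix $d\ge3$. Let $\gamma=\gamma(n)$ be computable in time $\mathrm{poly}(n)$, and put $p=(1-\gamma)/(1+\gamma)$. Consider learning polynomial size circuits of depth $d$ under all $p$-smooth distributions.*

*(a) If $\gamma=O(\log\log n/\log^{d-2}n)$, quasi-polynomial time suffices for any inverse polynomial error.*

*(b) If $\gamma=\omega(\log\log n/\log^{d-2}n)$ and quasi-polynomial time suffices for $\varepsilon=\delta=1/10$, then $m$-term DNF of $m$ variables is learnable under all distributions in time $2^{m^{o(1)}}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

**Proof:** Part (a) is Theorem 1 with $L=O(\log n)$.

In (b), the number $m(n)$ in Theorem 2 is $(\log n)^{\omega(1)}$. Given $m$, take the least $n$ with $m(n)\ge m$, and pad the DNF to $m(n)$ variables. Since $m(n-1)<m$, we have $\log n=m^{o(1)}$. Any time quasi-polynomial in $n$ is therefore $2^{m^{o(1)}}$. □
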